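\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vh}{\bm{h}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Bounding the True Error with Synthetic Data\\ is simpler on the square-root scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled test data are scarce, synthetic samples are an attractive aid for evaluating a trained model. Hoang Thanh, Nguyen, Tran and Than supported this practice with a lower bound on the true error. Their proof passes through an imported multinomial tail bound with two regimes and a quadratic inequality for the unknown error. In this work we give a shorter proof whose only imported result is Hoeffding's inequality. We prove a cleaner bound, on the square root of the error, for which the multinomial part takes two displayed formulas. This bound holds at every confidence level and for every model with a bounded nonnegative loss, and it implies the original theorem with the original constants. We also state two conditions that the original proof uses tacitly, and show by examples that the theorem is false without either one.
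\end{abstract}

\section{Introduction}

A trained model has to be evaluated before it is deployed, and the usual evaluation needs many labeled examples. Labels can be expensive, while a generative model supplies samples at little cost. It is therefore useful to know what a few real samples and many synthetic ones can certify together.

Hoang Thanh et al.~\cite{osyn} gave such a certificate. They divide the data space into areas and compare synthetic and real losses within each area. Their main result, \cite[Theorem~1]{osyn}, bounds the true error from below in terms of the synthetic error, a sensitivity term and two confidence terms. It is the basis of their evaluation method OSYN.

Most of the work in their proof concerns the random numbers of synthetic points in the areas. The proof quotes a tail bound from \cite{kawaguchi}, restricts the confidence level to stay in one of its two regimes, replaces a second-moment parameter $\beta$ by a multiple of the unknown error, and solves the resulting quadratic inequality. We ask:
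\begin{enumerate}
\item[(\textbf{Q1})] \textit{Is there a direct proof that avoids this route and loses nothing in the constants?}
\item[(\textbf{Q2})] \textit{Which assumptions does such a bound need?}
\end{enumerate}

We answer both questions.
\begin{itemize}
\item \textit{Proof:} We prove a square-root bound (Theorem~\ref{thm:main}) from Hoeffding's inequality and a geometric series. The main theorem of \cite{osyn} follows at once (Corollary~\ref{cor:osyn}).
\item \textit{Assumptions:} The square-root bound involves neither $\beta$ nor a restriction on the confidence level. On the other hand, the proof in \cite{osyn} uses two conditions that its statement omits: the synthetic counts are independent of the real sample, and the synthetic points being averaged lie in areas that contain real data. We show that neither can be dropped (Appendix~\ref{app:examples}).
\end{itemize}

\section{Related Work}

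\textbf{Synthetic Data for Model Evaluation.} Generated samples have been used to predict test error \cite{zhang} and to select among trained models \cite{shoshan}. The bound studied here, its setting and its notation are due to \cite{osyn}. We know of no proof of it other than the one given there. We keep two ideas from that proof: comparing synthetic and real losses area by area, and applying Hoeffding's inequality to the real losses.

\medskip\noindent
\textbf{Partition-based Bounds.} Xu and Mannor \cite{xu} derived generalization bounds from a partition of the data space and the concentration of multinomial counts. Kawaguchi et al.~\cite{kawaguchi} sharpened these through new multinomial inequalities. Than et al.~\cite{than} obtained lower bounds of the same algebraic shape as (\ref{eq:osyn}) below, and \cite{osyn} follows their argument. Our proof uses no result from these papers.

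\medskip\noindent
\textbf{Square-root Concentration.} The tools we use instead are classical. Okamoto \cite{okamoto} showed that the square root of a binomial proportion has a Gaussian upper tail. Our inequality (\ref{eq:counts}) is his inequality for bounded summands, and we claim no novelty for it. We prove it in full, by Chernoff's method \cite{chernoff} and the geometric-series estimate familiar from proofs of Bernstein's inequality \cite[Chapter~2]{blm}. Our observation is that this form can replace the whole treatment of the counts in \cite{osyn}.

\section{Model Evaluation with Limited Data}

We fix the setting, then state the bounds and their consequences. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}\label{sec:setting}

\textbf{Notations:} Fix a model $\vh$ and a measurable loss $\ell(\vh,\cdot)\ge 0$ on a data space $\gZ$, with $C_h=\sup_{\vz}\ell(\vh,\vz)<\infty$. Write $F(P,\vh)$ for the expected loss under a distribution $P$, and $F(\mS,\vh)$ for the average loss on a finite dataset $\mS$. Points of a dataset are counted with multiplicity, and $[K]=\{1,\dots,K\}$.

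Let $P_0$ be the real distribution, and fix a measurable partition of $\gZ$ into areas $\gZ_1,\dots,\gZ_K$. Put
\[
p_i=P_0(\gZ_i),\qquad a_i=\E_{\vz\sim P_0}[\ell(\vh,\vz)\mid \vz\in\gZ_i],\qquad \hat a=\max_{i\in[K]}a_i,
\]
with $a_i=0$ if $p_i=0$. The true error is $F(P_0,\vh)=\sum_i p_ia_i$.

\medskip\noindent
\textbf{Problem setting:} The real dataset $\mS$ consists of $n$ i.i.d.\ samples from $P_0$. Independently of $\mS$, counts $(g_1,\dots,g_K)$ are drawn from the multinomial distribution with parameters $g$ and $(p_1,\dots,p_K)$. A \textit{synthetic set} is any dataset $\mG$ with $g_i$ points in $\gZ_i$ for each $i$. Its points may be chosen after seeing $\mS$.

Let $\mS_i$ and $\mG_i$ be the parts of the two datasets in $\gZ_i$, and let $\mT_S=\{i:\mS_i\neq\emptyset\}$ index the \textit{observed areas}. The sensitivity and the synthetic error on the observed areas are
\begin{align*}
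\epsilon_h(\mG,\mS)&=\frac1g\sum_{i\in\mT_S}\sum_{\vu\in\mG_i}\frac{1}{|\mS_i|}\sum_{\vs\in\mS_i}|\ell(\vh,\vu)-\ell(\vh,\vs)|,\\
F_S(\mG,\vh)&=\frac1g\sum_{i\in\mT_S}\sum_{\vu\in\mG_i}\ell(\vh,\vu).
\end{align*}
We call $\mG$ \textit{covered} if all its points lie in observed areas. In that case $F_S(\mG,\vh)=F(\mG,\vh)$. For $\delta_1,\delta_2\in(0,1)$, the confidence terms of \cite{osyn} are
\[
B=C_h\sqrt{\frac12\ln\frac1{\delta_2}\sum_{i\in\mT_S}\Big(\frac{g_i}{g}\Big)^2},
\qquad
D=\frac{\hat a}{g}\ln\frac1{\delta_1}.
\]

\subsection{Theoretical bounds for the true error}

\subsubsection{Lower bound}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\delta_1,\delta_2\in(0,1)$. With probability at least $1-\delta_1-\delta_2$ over $\mS$ and the counts, every synthetic set $\mG$ satisfies
\begin{equation}\label{eq:main}
F_S(\mG,\vh)-\epsilon_h(\mG,\mS)-B\;\le\;\Big(\sqrt{F(P_0,\vh)}+\sqrt{D/2}\Big)^2 .
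\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{osyn}]\label{cor:osyn}
Suppose also that $\beta=2\sum_i p_ia_i^2$ is positive and that $\delta_1>\exp(-0.5g\beta/\hat a^2)$. With probability at least $1-\delta_1-\delta_2$, every covered synthetic set $\mG$ with $F(\mG,\vh)\ge\epsilon_h(\mG,\mS)+B$ satisfies
\begin{equation}\label{eq:osyn}
F(P_0,\vh)\;\ge\;\Big(\sqrt{F(\mG,\vh)-\epsilon_h(\mG,\mS)-B+D}-\sqrt D\Big)^2 .
\end{equation}
On the same event, the statement holds for all synthetic sets, covered or not, with $F_S(\mG,\vh)$ in place of $F(\mG,\vh)$.
\end{corollary}

The constants, the probability and the parameter range in Corollary~\ref{cor:osyn} are those of \cite{osyn}. Coverage and independence are not written in the statement there, but its proof uses both. It uses coverage when it expands $F(\mG,\vh)$ as a sum over $\mT_S$. It uses independence when it applies Hoeffding's inequality with the weights $g_i/g$ held fixed. Appendix~\ref{app:examples} shows that the statement is false if either condition is left out.

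Theorem~\ref{thm:main} and its proof have some further \textbf{implications}:
\begin{itemize}
\item \textit{No condition on $\beta$ has to be checked.} The allowed range of $\delta_1$ in Corollary~\ref{cor:osyn} depends on the unknown local errors $a_i$. Bound (\ref{eq:main}) holds for every $\delta_1$, and also for a model with zero error.
\item \textit{The unknown $\hat a$ can be removed as well.} Write $x_+=\max\{x,0\}$. Since $\hat a\le C_h$, bound (\ref{eq:main}) gives
\[
\sqrt{F(P_0,\vh)}\ge\sqrt{\big(F_S(\mG,\vh)-\epsilon_h(\mG,\mS)-B\big)_+}-\sqrt{\frac{C_h\ln(1/\delta_1)}{2g}} .
\]
\item \textit{Optimizing the synthetic points costs no confidence.} The event in the theorem depends only on $\mS$ and the counts, so the points may be selected freely within each area.
\end{itemize}

\subsubsection{Asymptotic case}

The population bounds in \cite[Theorem~2]{osyn} need neither concentration nor a passage to the limit. Let $P_g$ be a synthetic distribution and $p_i^g=P_g(\gZ_i)$, and assume that $p_i>0$ whenever $p_i^g>0$. For such $i$, put $d_i=\E|\ell(\vh,\vu)-\ell(\vh,\vs)|$, where $\vu\sim P_g(\cdot\mid\gZ_i)$ and $\vs\sim P_0(\cdot\mid\gZ_i)$ are independent. Put $d_i=0$ for the other $i$.\footnote{This is $d(P_g,P_0\mid\gZ_i)$ as it is used in \cite{osyn}, namely the limit of the local sensitivity. The definition printed there carries an extra sum over $\mG_i$, which we omit.}

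\begin{proposition}\label{prop:asym}
With this notation,
\[
\Big|F(P_g,\vh)-\sum_{i\in[K]}p_i^ga_i\Big|\le\sum_{i\in[K]}p_i^gd_i .
\]
In particular, if $p_i^g=p_i$ for all $i$, then $|F(P_g,\vh)-F(P_0,\vh)|\le\sum_ip_id_i$.
\end{proposition}

For a set $\mG$ drawn i.i.d.\ from $P_g$, the multinomial assumption on the counts says exactly that $p_i^g=p_i$ for all $i$. The proposition then gives both inequalities of \cite[Theorem~2]{osyn}.

\section{Conclusion}

We have proved the lower bound of \cite{osyn} through a square-root bound that has fewer hypotheses and a more direct proof. The imported multinomial lemma, the choice of a regime and the inversion of its tail bound are replaced by the two formulas (\ref{eq:mgf}) and (\ref{eq:markov}). The parameter $\beta$ appears only once, when the result is weakened to its original form.

The scope of the guarantee has one limitation, shared with the original proof. The partition must be fixed before $\mS$ is drawn, and the counts must follow the true masses $p_i$. The OSYN algorithm builds its partition from $\mS$ and uses estimated, adjusted counts. We make no claim about that procedure.

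\appendix

\section{Proofs for Main Results}\label{app:proofs}

We use Hoeffding's inequality \cite[Theorem~2]{hoeffding} in the following form. If $X_1,\dots,X_m$ are independent with $X_j\in[0,c_j]$, and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\sum_jX_j\le\sum_j\E X_j+\sqrt{\frac12\ln\frac1\delta\sum_jc_j^2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=\sqrt{F(P_0,\vh)}$, $\rho=\sqrt{D/2}$ and $A=\sum_{i\in[K]}\frac{g_i}{g}a_i$. We first show that, with probability at least $1-\delta_2$, every $\mG$ satisfies
\begin{equation}\label{eq:real}
F_S(\mG,\vh)-\epsilon_h(\mG,\mS)\;\le\;\sum_{i\in\mT_S}\frac{g_i}{g}F(\mS_i,\vh)\;\le\;A+B .
\end{equation}
The first inequality always holds: average $\ell(\vh,\vu)-|\ell(\vh,\vu)-\ell(\vh,\vs)|\le\ell(\vh,\vs)$ over $\vs\in\mS_i$, sum over $\vu\in\mG_i$ and $i\in\mT_S$, and divide by $g$. For the second, condition on the counts and on the area of each real sample. This fixes $\mT_S$, $A$ and $B$. The terms of the middle sum are then independent, lie in $[0,C_hg_i/g]$, and have means $a_ig_i/g$, which add up to at most $A$. Hoeffding's inequality gives (\ref{eq:real}).

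By the union bound, it remains to prove
\begin{equation}\label{eq:counts}
\Pr\big(A>(r+\rho)^2\big)\le\delta_1 .
\end{equation}
If $r=0$, then $A=0$ almost surely. Otherwise $\hat a>0$, and we set $\lambda=\frac{2\rho}{\hat a(r+\rho)}$, so that $1-\lambda a_i/2\ge\frac{r}{r+\rho}>0$ for all $i$. Since $k!\ge2^{k-1}$ for $k\ge1$, a geometric series gives $e^x\le1+\frac{x}{1-x/2}$ for $0\le x<2$. As $\sum_ip_ia_i=r^2$, we obtain
\begin{equation}\label{eq:mgf}
\sum_ip_ie^{\lambda a_i}\;\le\;1+\frac{r+\rho}{r}\,\lambda r^2\;\le\;e^{\lambda r(r+\rho)} .
\end{equation}
The multinomial theorem says that $\E e^{\lambda gA}=(\sum_ip_ie^{\lambda a_i})^g$. Markov's inequality now yields
\begin{equation}\label{eq:markov}
\Pr\big(A>(r+\rho)^2\big)\;\le\;e^{g\lambda r(r+\rho)-g\lambda(r+\rho)^2}\;=\;e^{-2g\rho^2/\hat a}\;=\;\delta_1 ,
\end{equation}
which is (\ref{eq:counts}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:osyn}]
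Write $E=F(P_0,\vh)$ and $x=F_S(\mG,\vh)-\epsilon_h(\mG,\mS)-B\ge0$. The condition on $\delta_1$ says that $D<\sum_ip_ia_i^2/\hat a$, so $D<E$. Since $\sqrt2+\frac12<2$, bound (\ref{eq:main}) gives
\[
x\;\le\;E+\sqrt{2DE}+D/2\;\le\;E+2\sqrt{DE}\;=\;(\sqrt E+\sqrt D)^2-D .
\]
Hence $0\le\sqrt{x+D}-\sqrt D\le\sqrt E$, and squaring gives (\ref{eq:osyn}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
For $p_i^g>0$, let $b_i$ be the mean loss under $P_g(\cdot\mid\gZ_i)$. Then $|b_i-a_i|=|\E[\ell(\vh,\vu)-\ell(\vh,\vs)]|\le d_i$. Multiply by $p_i^g$, sum over these $i$, and use $F(P_g,\vh)=\sum_ip_i^gb_i$.
\end{proof}

\section{Necessity of Coverage and Independence}\label{app:examples}

The examples below are not used in the proofs. They show that the two conditions made explicit in Corollary~\ref{cor:osyn} cannot be dropped.

Let $P_0$ be uniform on $\gZ=[K]\times[0,1]$, with areas $\gZ_i=\{i\}\times[0,1]$. Let the loss at $(i,t)$ be $1$ if $t>1/2$, and $1/2$ otherwise. Then $C_h=1$, $a_i=\hat a=F(P_0,\vh)=3/4$ and $\beta=9/8$. Take
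\[
K=10^{10},\qquad n=2000,\qquad g=400,\qquad \delta_1=e^{-4},\qquad \delta_2=e^{-1/2}.
\]
The condition on $\delta_1$ reads $\delta_1>e^{-400}$, so it holds. Also $D=3/400$ and $1-\delta_1-\delta_2>0.37$.

In both examples every synthetic point has loss $1$. Since $\epsilon_h(\mG,\mS)\le1/2$ and $B\le1/2$, the assumption $F(\mG,\vh)\ge\epsilon_h(\mG,\mS)+B$ always holds. Because $F(P_0,\vh)+2\sqrt{DF(P_0,\vh)}=0.9$, bound (\ref{eq:osyn}) is equivalent to
\begin{equation}\label{eq:test}
\epsilon_h(\mG,\mS)+B\ge0.1 .
\end{equation}
In each example this has probability below $10^{-3}$, instead of at least $0.37$.

\medskip\noindent
\textbf{Independence without coverage.} Draw the multinomial counts independently of $\mS$. Except with probability at most $ng/K<10^{-4}$, no synthetic point lies in an observed area. Then $\epsilon_h(\mG,\mS)=B=0$, and (\ref{eq:test}) fails.

\medskip\noindent
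\textbf{Coverage without independence.} Select the $g$ real samples with the largest losses, breaking ties by their order in $\mS$. For each of them, put one synthetic point of loss $1$ in the same area. The set $\mG$ is always covered. The areas of the real samples are independent of their losses, so the selected areas are i.i.d.\ uniform and the counts have the required multinomial law.

Except with probability at most $\binom n2/K+e^{-2\cdot600^2/2000}<10^{-3}$, the real samples occupy distinct areas and at least $400$ of them have loss $1$. Here the second term comes from Hoeffding's inequality. On this event $\epsilon_h(\mG,\mS)=0$ and $B=1/(2\sqrt g)=0.025$, so (\ref{eq:test}) fails again.

\end{document}
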